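# Sequence Reconstruction with Low Redundancy for Deletion–Substitution Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Cai and Quek showed that one redundant symbol and $2qn-O(1)$ distinct reads suffice to reconstruct a $q$-ary sequence of length $n$ when each read suffers one deletion and at most one substitution. We determine how far this number can be lowered, for fixed $q$ and large $n$. The least number of reads achieved by any code with one redundant symbol is exactly $2(q-1)n-2q+13$ for $q\ge3$, and $5n/2+O(1)$ for $q=2$. For every $q\ge 2$, bounded redundancy is possible with $2(q-1)n-2q+13$ reads, whereas one read fewer forces $\log_2\log_2 n-O(1)$ redundant bits. More generally, we find the maximum code size up to a factor $1+o(1)$ for every number of reads that exceeds $(q-1)n$ by a suitable constant. We also locate, to a single read, the jump of the redundancy from $\log_2\log_2 n+O(1)$ to $\log_2 n+O(1)$. For any fixed numbers $t\ge1$ of deletions and $s\ge1$ of substitutions, and a number of reads proportional to $n^{t+s-1}$, we determine the asymptotic code size in the range where the redundancy is $o(\log n)$, except at finitely many values of the proportionality constant.

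## I. Introduction

In the sequence reconstruction problem of Levenshtein [1], a receiver sees several distinct noisy copies (reads) of one codeword and must identify it. The model suits DNA data storage, where each stored strand is read many times. Any $N$ distinct reads determine the codeword exactly when the error balls of any two codewords share fewer than $N$ sequences. Reads and redundancy can therefore be exchanged for each other, and one would like to know the best possible exchange.

This question has been studied mostly for reads with a single type of error. Intersections of deletion balls are treated in [1]–[3], and reconstruction codes for a single edit in [4]. Chrisnata, Kiah and Yaakobi [5] used clique covers to show that correcting one deletion from two reads costs $\log_2\log_2 n-O(1)$ bits. Sun and Ge [6] found the additive constant in the binary case, both for one deletion and for one insertion.

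Mixed errors were considered by Abu-Sini and Yaakobi [7]. For one deletion and one substitution, Song, Cai and Quek [8] proved that every sufficiently long code of Hamming distance two can be decoded from $2qn-3q-1$ reads if $q\geq3$, and from $4n-8$ reads if $q=2$. One check symbol is thus enough for this many reads. In [9] they obtained the bound $(q^2-1)n^2+O(n)$ for one deletion and two substitutions. For one deletion and one substitution in the binary case, Li, Sun and Ge [10] constructed codes with $1$, $2$ and $\log_2\log_2n+3$ redundant bits for $3n-4$, $2n+9$ and $n+21$ reads, respectively. They study constant numbers of reads further in [11]. The bound in [8] is tight for the worst pair of sequences, but a well-chosen code can avoid such pairs. To our knowledge, the best number of reads for one redundant symbol was not known for any $q$.

We prove that, for large $n$, this number is $2(q-1)n-2q+13$ when $q\ge3$ and $5n/2+O(1)$ when $q=2$. For the DNA alphabet, the $8n-13$ reads of [8] can thus be reduced to $6n+5$, and no code of bounded redundancy works with $6n+4$. In the binary case, the $3n-4$ reads of [10] can be reduced by $n/2+O(1)$ and no further. We also determine the optimal redundancy up to an additive $o(1)$ for all numbers of reads above $(q-1)n+O(1)$. Away from the transition points, with $(c+o(1))(q-1)n$ reads, it is as follows.

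| Range of $c$ | Optimal redundancy in bits |
|---|---|
| $c>2+2/q$ | $o(1)$ |
| $2<c<2+2/q$ | $1+o(1)$ |
| $1+2/q<c<2$ | $\log_2\log_qn+o(1)$ |
| $1<c<1+2/q$ | $\log_2\log_qn+\log_2(q-1)+o(1)$ |
| $c<1$ | at least $\log_2n-O(1)$ |

We obtain a table of the same kind for any fixed positive numbers of deletions and substitutions.

Several ingredients come from earlier work. We compare deleted sequences as in [8]. From [10] we take the classification of pairs by their common deletions and common substitutions, and the idea of combining a parity check with a bound on the number of runs. Our converse bounds use the covering method of [5], [6]. To these we add two-sided estimates of the intersections, a localization argument for multiple errors, and checksums built from integer tilings and cyclotomic classes that match the covers.

Section II states the results and collects preliminary facts. Section III reduces the problem to avoiding a few local moves and solves the reduced problem. Section IV proves the theorems, and Section V lists what remains open.

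## II. Problem description and main results

Let $\Sigma_q=\{0,\dots,q-1\}$ and $[i,j]=\{i,\dots,j\}$. The integers $q\ge2$ and $t,s\ge1$ are fixed, and all asymptotic notation refers to $n\to\infty$. We write $x_{\setminus j}$ for the sequence $x$ with its $j$th symbol deleted, $r(x)$ for the number of runs of $x$, and $d_H$ for Hamming distance. A *break* of $x$ is a position $i$ with $x_i\ne x_{i+1}$.

Let $B_{t,s}(x)$ be the set of sequences obtained from $x$ by exactly $t$ deletions and at most $s$ substitutions. Put $B=B_{1,1}$, $D=B_{1,0}$ and $S=B_{0,1}$. Two arguments denote an intersection, as in $B(x,y)=B(x)\cap B(y)$. Given $N$, we call distinct $x,y$ *confusable* if $|B_{t,s}(x,y)|\ge N$.

Let $M_{t,s}(n,N)$ be the largest size of a code $\mathscr C\subseteq\Sigma_q^n$ with no confusable pair, and let $M=M_{1,1}$. The redundancy of $\mathscr C$ is $\log_q(q^n/|\mathscr C|)$ symbols, or $\log_2(q^n/|\mathscr C|)$ bits. We put
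$$V=(q-1)(n-1)+1,\qquad \ell=\log_qn,$$
so that $|S(z)|=V$ for $z\in\Sigma_q^{n-1}$.

**Theorem 1.** *Let $N_q(n)$ be the least $N$ with $M(n,N)\ge q^{n-1}$.*

1. *If $q\ge3$ and $n$ is sufficiently large, then $N_q(n)=2V+9=2(q-1)n-2q+13$. For $q\geq4$ this is attained by a systematic code of Hamming distance two.*
2. *$N_2(n)=5n/2+O(1)$.*

For the next theorem, let $r$ be the number of runs of a uniformly random member of $\Sigma_q^n$, so that $r-1$ is binomial with parameters $n-1$ and $1-1/q$. Define
$$\begin{aligned}
\pi_0&=\Pr[2V+2r<N],&\pi_1&=\Pr[V+qr<N\le2V+2r],\\
\pi_2&=\Pr[V+2r<N\le V+qr],&\pi_3&=\Pr[2r<N\le V+2r].
\end{aligned}$$

**Theorem 2.** *There is a constant $c_q$ such that the following hold, uniformly in $N$.*

1. *If $N\ge2V+9$, then*
$$M(n,N)=\Big(\pi_0+\frac{\pi_1}2+\frac{\pi_2}q+o(1)\Big)q^n.$$
2. *If $V+c_q\le N\le2V+8$, then*
$$M(n,N)=\Big(\kappa_1\pi_1+\kappa_2\pi_2+\frac{\pi_3}{q-1}+o(1)\Big)\frac{q^n}{\ell}.$$
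*Here $(\kappa_1,\kappa_2)$ is $(2,1)$ if $N\le2V+4$, is $(2,2)$ if $N-2V\in\{5,6\}$, and is $(3,2)$ if $N-2V\in\{7,8\}$.*
3. *$M(n,V+5)=\Theta(q^n/\log n)$ and $M(n,V+4)=\Theta(q^n/n)$.*

The mean of $r$ is $V/q+O(1)$. By the central limit theorem, $\pi_0+\pi_1\ge\frac12-o(1)$ in part 1 and $\pi_1+\pi_2+\pi_3\ge\frac12-o(1)$ in part 2. Both formulas therefore determine $M(n,N)$ up to a factor $1+o(1)$. For $q=2$ they show that the two-bit code of [10] for $2n+9$ reads is asymptotically optimal.

**Theorem 3.** *Fix $c>0$ and let $N=(c+o(1))U$, where*
$$U=\frac{((q-1)n)^{t+s-1}}{q^{t-1}\,t!\,s!}.$$
*Put $w_1=t+s$, $w_2=2t+2s/q$, $w_3=2t$, $w_4=t+2s/q$ and $w_5=\max\{t,2s/q\}$. If $c<w_5$, then $M_{t,s}(n,N)=O(q^n/n)$. In the following ranges, $M_{t,s}(n,N)=(1+o(1))\lambda q^n$:*
$$\lambda=\begin{cases}
1,&c>\max\{w_1,w_2\},\\
1/2,&\max\{w_1,w_3\}<c<w_2,\\
1/q,&\max\{w_3,w_4\}<c<w_1,\\
2/\ell,&w_1<c<w_3,\\
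1/\ell,&w_4<c<\min\{w_1,w_3\},\\
1/((q-1)\ell),&w_5<c<w_4.
\end{cases}$$

These cases cover every $c\notin\{w_1,\dots,w_5\}$. In particular, the threshold for bounded redundancy is $(\max\{2t,\,t+2s/q\}+o(1))U$. For $q=4$ and $(t,s)=(1,2)$ this is $(9+o(1))n^2$, compared with $15n^2+O(n)$ in [9].

### A. Some observations on single errors

For distinct sequences of equal length, $|S(x,y)|$ is $q$, $2$ or $0$ according as $d_H(x,y)$ is $1$, $2$ or larger.

**Observation 1** (see also [7]). For $j\le j'$, the sequences $x_{\setminus j}$ and $x_{\setminus j'}$ differ exactly at the breaks of $x$ in $[j,j'-1]$. At such a break $i$ they have the symbols $x_{i+1}$ and $x_i$, respectively. Hence deletions from runs that are $p$ apart give sequences at distance $p$. It follows that $|D(x)|=r(x)$, and that $|D(x)\cap S(z)|\le3$ for every $z$.

For distinct $x,y\in\Sigma_q^n$, let $I=\{i_1<\dots<i_d\}$ be the set of positions where they differ.

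**Observation 2** ([8]). For $j\le j'$,
$$d_H(x_{\setminus j},y_{\setminus j'})=|I\setminus[j,j']|+|\{i\in[j,j'-1]:x_{i+1}\ne y_i\}|.\tag{1}$$
Moreover, $B(x,y)=\Omega(x,y)\cup\Omega(y,x)$, where
$$\Omega(x,y)=\bigcup_{j\le j'}S(x_{\setminus j},y_{\setminus j'}).$$
Only pairs $(j,j')$ for which (1) is at most $2$ contribute to this union.

### B. Flips and slides

For $a\ne b$, let $A_m(ab)=abab\cdots$ have length $m$. We use two kinds of *moves*, in which $u$ and $v$ are arbitrary sequences.

- An *$m$-flip* exchanges $uA_m(ab)v$ and $uA_m(ba)v$. A $1$-flip is a substitution, and a $2$-flip is an adjacent transposition.
- A *slide* exchanges $u\,a\,b^p\,v$ and $u\,b^p\,a'\,v$, where $p\ge1$, $a\ne b$ and $a'\neq b$. We exclude the case $p=1$, $a=a'$, which is a $2$-flip.

The *type* of a pair $x\neq y$ is $(\delta,\sigma)=(|D(x,y)|,|S(x,y)|)$. The next lemma is essentially contained in [4], [10].

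**Lemma 1.** *The type is $(1,q)$ for a $1$-flip, $(2,2)$ for a $2$-flip, $(2,0)$ for a longer flip, and $(1,2)$ for a slide. Every other pair has type $(1,0)$, $(0,2)$ or $(0,0)$. If $\delta\ge1$, then $x_{\setminus i_1}=y_{\setminus i_d}$ or $x_{\setminus i_d}=y_{\setminus i_1}$.*

*Proof.* Suppose $x_{\setminus j}=y_{\setminus j'}$ with $j\le j'$. By (1), $I\subseteq[j,j']$ and $x$ has no break in $[j,i_1-1]$, and this common subsequence equals $x_{\setminus i_1}=y_{\setminus i_d}$. By symmetry, the only other candidate is $x_{\setminus i_d}=y_{\setminus i_1}$.

Both equalities hold exactly when $x_{i+1}=y_i$ and $y_{i+1}=x_i$ for all $i\in[i_1,i_d-1]$, that is, for a flip. The two subsequences then coincide if $d=1$ and differ at $i_1$ otherwise. If $d=2$, the first equality says that $y_{i_1}=x_{i_1+1}=\dots=x_{i_2}$, which describes a slide or a $2$-flip. Finally, $\sigma$ is determined by $d$. ∎

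### C. Typical sequences and known tools

A sequence $z$ has *period* $p$ if $z_i=z_{i+p}$ whenever both are defined. Put
$$K=\lceil(\log_2n)^2\rceil,\qquad L=\lceil\ell+\sqrt\ell\,\rceil.$$

Call $x\in\Sigma_q^n$ *regular* if $|r(x)-(q-1)n/q|\le n^{2/3}$ and no substring of length $K$ has a period at most $2t$. By Hoeffding's inequality and a union bound, only $o(q^n/n)$ sequences are not regular.

Call $x$ *limited* if no substring of length $L+1$ has period $2$. This also excludes constant substrings of that length. At most $nq^{1-L}q^n=o(q^n)$ sequences are not limited. We will also use that each value of $r(x)$ is taken by $O(q^n/\sqrt n)$ sequences.

Besides the prime number theorem for arithmetic progressions, we need three published results.

**Fact 1** (check digits [12], [13]). For $q\ge3$ and every $n$, there is a code of size $q^{n-1}$ in $\Sigma_q^n$ in which no two sequences are related by a $1$-flip or a $2$-flip.

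In such a code the last symbol is a function of the others, which are arbitrary. Taking length $n+1$, we get a colouring of $\Sigma_q^n$ with $q$ colours in which every $1$-flip and every $2$-flip changes the colour.

**Fact 2** (shifted Varshamov–Tenengolts codes [14], [15]). For $1\le J\le n$, the set $\Sigma_q^n$ can be partitioned into $O(J)$ classes such that $x_{\setminus j}\ne y_{\setminus j'}$ whenever $x\ne y$ lie in one class and $|j-j'|\le J$.

**Fact 3** (Wilson [16]). Fix $e\geq 1$ and $q$, and let $P\equiv1\pmod e$ be a sufficiently large prime. For each pair $a>b$ in $\Sigma_q$, prescribe a coset of the subgroup of index $e$ in $\mathbb F_P^*$. Then there is a map $\phi:\Sigma_q\to\mathbb F_P$ such that each $\phi(a)-\phi(b)$ lies in its prescribed coset.

## III. Methodology

We first show that the size of an intersection is governed by the type of the pair and the number of runs. We then find the largest sets that avoid given moves.

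### A. One deletion and one substitution

For $q=2$, the decomposition used in the next proof and the upper bound $2V+8$ in Lemma 3 appear in [10].

**Lemma 2.** *There is an integer $c_0=c_0(q)\geq 1$ such that every pair $x\ne y$ in $\Sigma_q^n$ of type $(\delta,\sigma)$ satisfies*
$$\big|\,|B(x,y)|-\delta V-\sigma r(x)\,\big|\le c_0.$$

*Proof.* The set $B(x,y)$ contains
$$Y=\bigcup_{z\in D(x,y)}S(z)\ \cup\bigcup_{w\in S(x,y)}D(w).$$
Here $|S(z)|=V$, and $|D(w)|=r(w)$ is within $2$ of $r(x)$. By Observation 1 and Lemma 1, any two of these $\delta+\sigma$ sets share at most $\max\{q,3\}$ sequences. So $|Y|=\delta V+\sigma r(x)+O(1)$. By symmetry, it remains to show that $|\Omega(x,y)\setminus Y|=O(1)$. Take $j\le j'$ for which (1) is at most $2$.

*Case 1: $[j,j']$ meets $I$.* The least element $i$ of $I\cap[j,j']$ is among the three least elements of $I$. Every break of $x$ in $[j,i-1]$ is counted in (1), so there are at most two. This leaves at most $9$ possibilities for $x_{\setminus j}$. The same argument at the right end, using the breaks of $y$, leaves at most $9$ for $y_{\setminus j'}$. Each resulting pair contributes a subset of $Y$ if its members are equal, and at most $q$ sequences otherwise.

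*Case 2: $[j,j']$ misses $I$.* Now (1) equals $d$ plus the number of breaks in $[j,j'-1]$, where $x$ and $y$ have the same breaks. If there is no break, then $y_{\setminus j'}=y_{\setminus j}$. Reinserting $x_j=y_j$ shows that every member of $S(x_{\setminus j},y_{\setminus j})$ is $w_{\setminus j}$ for some $w\in S(x,y)$. If there is a break, then $d=1$ and $S(x_{\setminus j},y_{\setminus j'})=\{x_{\setminus j'},y_{\setminus j}\}$. This set lies in $Y$ because $x,y\in S(x,y)$. ∎

Call a pair *interior* if its common prefix before $i_1$ and its common suffix after $i_d$ each contain two different symbols. Two regular sequences that agree in their first $K$ and last $K$ positions form an interior pair.

**Lemma 3.** *The following bounds hold, with equality for interior pairs.*

1. *If $d\ge3$ and $x_{\setminus i_1}=y_{\setminus i_d}$, then $|\Omega(x,y)|\le V+4$.*
2. *For an $m$-flip with $m\ge3$, we have $|B(x,y)|\le2V+2\min\{m,5\}-2$.*

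*Proof.* 1) Let $z=x_{\setminus i_1}=y_{\setminus i_d}$, so that $S(z)\subseteq\Omega(x,y)$. If (1) is at most $2$, then $[j,j']$ meets $I$, and hence $\max\{j,i_1\}\le\min\{j',i_d\}$. By Observation 1, $x_{\setminus j}$ differs from $z$ only before position $\max\{j,i_1\}$, and $y_{\setminus j'}$ differs from $z$ only from position $\min\{j',i_d\}$ onwards. Their distances from $z$ therefore sum to at most $2$.

If one of them equals $z$, the pair contributes a subset of $S(z)$. Otherwise each changes one symbol of $z$, and the pair contributes $z$ and the sequence carrying both changes. Note that $i_1$ is a break of $x$ and $i_d-1$ is a break of $y$. By Observation 1, the possible changes are as follows.

- A *left change* writes $x_{i_1}$, either at position $i_1$ (*inner*) or at the last break of $x$ before $i_1$ (*outer*).
- A *right change* writes $y_{i_d}$, either at position $i_d-1$ (*inner*) or at the first break of $y$ in $[i_d,n-1]$ (*outer*).

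These positions are distinct, and both outer changes exist for an interior pair. Every combination of an existing left change and an existing right change arises, with $j\le i_1+1\le i_d-1\le j'$. So $\Omega(x,y)\setminus S(z)$ has at most four members, and exactly four for an interior pair.

2) Apply part 1 to $(x,y)$ with centre $z$, and to $(y,x)$ with centre $z'=y_{\setminus i_1}$. The centres differ exactly on the $m-1$ positions of $[i_1,i_d-1]$. Thus $|S(z)\cup S(z')|$ is $2V-2$ for $m=3$ and $2V$ for $m\ge4$.

An inner change moves a centre one step towards the other centre, while an outer change moves it one step away. The additional sequences that use an outer change are therefore at distance at least $2$ from both centres. There are at most six of them, and exactly six for an interior pair. They are distinct because, on each side, the outer changes of $z$ and $z'$ write different symbols.

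The two remaining sequences use only inner changes, and they differ at position $i_1$. Each is at distance $2$ from its own centre and $m-3$ from the other. They lie outside $S(z)\cup S(z')$ exactly when $m\ge5$. The totals for an interior pair are thus $2V+4$, $2V+6$ and $2V+8$ for $m=3$, $m=4$ and $m\geq5$. ∎

**Example 1.** For $q=2$, $x=0101001$ and $y=0110101$, the centres are $011001$ and $010101$. Their substitution balls cover $12$ sequences. The six others in $B(x,y)$ are $001101$, $001011$, $010011$, $110001$, $110100$ and $011100$, giving $18=2V+4$.

### B. Several deletions and substitutions

Put $k=t+s$. Call a sequence *aperiodic* if no substring of length $2K$ has a period at most $2t$. A regular sequence is aperiodic, and it remains so after one deletion or one substitution.

**Lemma 4.** *Let $x$ and $y$ have length at most $n$, with $x$ aperiodic. Let $t_1,t_2\le t$ and $s_1,s_2\le s$. All but $o(n^{k-1})$ members of $B_{t_1,s_1}(x)\cap B_{t_2,s_2}(y)$ lie in some ball $B_{t',s'}(z)$ such that*
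$$t'\le\min\{t_1,t_2\},\qquad s'\le\min\{s_1,s_2\},\qquad t'+s'\ge k-1,$$
*and*
$$z\in B_{t_1-t',s_1-s'}(x)\cap B_{t_2-t',s_2-s'}(y).\tag{2}$$

*Proof.* Assume the intersection is nonempty. Fix one member, together with error patterns that produce it from $x$ and from $y$. Cut it wherever either pattern made a deletion, and remove the symbols that either pattern substituted. We obtain $O(1)$ *segments*, which occur as disjoint substrings of both $x$ and $y$, in the same order. They cover all but $O(1)$ symbols of each, and the starting positions of a segment in $x$ and in $y$ differ by at most $t$. Call a segment *long* if it has more than $4K(2k+1)$ symbols.

Now let $w$ be any member of the intersection, and choose error patterns producing $w$ from $x$ and from $y$. Together they contain at most $2k$ errors. In a long segment, one of the first $2k+1$ disjoint blocks of length $2K$ is touched by neither pattern, and so is one of the last $2k+1$.

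Such a block appears in $w$ by way of $x$ and by way of $y$, at positions that differ by at most $2t$. A nonzero difference would be a period of the block, so the two positions coincide. Consequently, both patterns turn the part of the segment between its two untouched blocks into the same substring of $w$. In particular, they use equally many deletions there. We may use the same local pattern on both sides, choosing the one with fewer substitutions.

Do this in every long segment, and let $t'$ and $s'$ be the total numbers of deletions and substitutions in these shared local patterns. Omitting the shared errors on both sides gives a common sequence $z$ that satisfies (2), and $w\in B_{t',s'}(z)$.

The errors leading from $x$ to $z$ lie outside the long segments or within $2K(2k+1)$ positions of their ends. This is a set of $O(K)$ positions that does not depend on $w$, so there are $O(K^k)$ possibilities for $z$. Since $|B_{t',s'}(z)|=O(n^{t'+s'})$, only $O(K^kn^{k-2})$ sequences $w$ have $t'+s'\le k-2$. ∎

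**Lemma 5.** *Uniformly over pairs $x\ne y$ of type $(\delta,\sigma)$ with $x$ regular,*
$$|B_{t,s}(x,y)|=\Big(\delta t+\frac{\sigma s}q+o(1)\Big)U.$$

*Proof.* The intersection contains the balls $B_{t-1,s}(z)$ for $z\in D(x,y)$ and $B_{t,s-1}(z)$ for $z\in S(x,y)$. By Lemma 4 it contains only $o(U)$ other sequences, since $t'+s'=k$ would force $x=y$.

Lemma 4 also shows that any two of these balls share $o(U)$ sequences. For two balls of the same kind, $t'+s'\ge k-1$ would force equal centres. For balls of different kinds, $t'\le t-1$ and $s'\le s-1$.

It remains to show that each of these balls, say $B_{t',s'}(z)$, has size
$$(1+o(1))\frac{r(z)^{t'}}{t'!}\cdot\frac{((q-1)n)^{s'}}{s'!}.\tag{3}$$
Indeed, $r(z)=(1+o(1))(q-1)n/q$, so (3) is $(t+o(1))U$ for the first kind and $(s/q+o(1))U$ for the second.

For the upper bound, choose a multiset of $t'$ runs to shorten and then at most $s'$ substitutions.

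For the lower bound, delete the symbols at $t'$ breaks and change $s'$ other symbols, keeping all these positions more than $3K$ from each other and from the right end. The number of such patterns is (3), and we claim that their outputs are distinct. The first position $i$ where the output differs from $z$ is the position of the first error. The following $2K$ output symbols are $z_{i+1}\cdots z_{i+2K}$ after a substitution and $z_{i+2}\cdots z_{i+2K+1}$ after a deletion. These strings differ by aperiodicity. So the first error can be read from the output, and the others are found in turn. ∎

### C. Largest sets avoiding given moves

We need the families of moves in Table 1. In row 4, $E$ is one of the sets
$$\emptyset,\quad\{1\},\quad\{3\},\quad\{1,3\},\quad\{3,4\},\quad\{1,3,4\},$$
and $\kappa$ is $1,2,2,2,2,3$, respectively.

| Row | Forbidden moves $F$ | Density $\lambda$ |
|---|---|---|
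| 1 | none | $1$ |
| 2 | $2$-flips | $1/2$ |
| 3 | $1$-flips, with or without $2$-flips ($q\ge3$) | $1/q$ |
| 4 | all $m$-flips with $m\notin E$ | $\kappa/\ell$ |
| 5 | slides, $1$-flips, $2$-flips, and any set of longer flips | $1/((q-1)\ell)$ |

*Table 1. Families of moves and their optimal densities.*

Row 4 with $E=\emptyset$ or $E=\{1\}$ describes two-read codes for one insertion or one deletion. For these two cases, the upper bounds on the whole space and matching binary constructions are in [5], [6].

A set is *$F$-free* if no two of its members are related by a move in $F$.

**Lemma 6.** *Let $F$ and $\lambda$ be as in Table 1. The following hold uniformly in $X$.*

1. *Every $X\subseteq\Sigma_q^n$ has an $F$-free subset of size at least $\lambda(|X|-o(q^n))$.*
2. *Let $X$ consist of the sequences whose number of runs lies in a given interval. Every $F$-free subset of $X$ has size at most $\lambda(|X|+o(q^n))$. This remains true if we forbid only those moves in $F$ that fix the first $K$ and last $K$ symbols.*

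*Proof.* Row 1 is trivial, so consider rows 2–5.

1) It suffices to colour the limited sequences with $(1+o(1))/\lambda$ colours so that every move in $F$ changes the colour. We then take the largest colour class in $X$. Between limited sequences, flips have $m\le L$ and slides have $p\le L$.

*Rows 2 and 3.* For row 2, use the parity of the number of inversions, that is, of pairs $i<j$ with $x_i>x_j$. For row 3, use Fact 1.

*Row 4.* Partition $\mathbb Z$ periodically into tiles of size $\kappa$, such that all positive differences within a tile lie in $E$. For $E=\emptyset$, use singletons. For $E=\{1\}$, use $\{0,1\}$ with period $2$. For the other sets with $\kappa=2$, use $\{0,3\},\{1,4\},\{2,5\}$ with period $6$. For $E=\{1,3,4\}$, use
$$\{0,1,4\},\quad\{2,3,6\},\quad\{5,8,9\},\quad\{7,10,11\}$$
with period $12$.

Number the tiles consecutively in the order of their least elements, and let $W_i=i/\kappa+O(1)$ be the number of the tile containing $i$. Choose a prime $P=(1+o(1))L/\kappa$ that exceeds $q$ and every $|W_j-W_i|$ with $|j-i|\le L$. Colour $x$ by
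$$\sum_{i=1}^n(-1)^i(W_i-W_{i-1})x_i\pmod P.$$
A flip of the symbols $a,b$ on $[i+1,j]$ changes the colour by $\pm(a-b)(W_j-W_i)$. This is nonzero modulo $P$ when $j-i\le L$ and $j-i\notin E$.

*Row 5.* Put $e=q-1$. Choose a prime $P=(1+o(1))eL$ such that $f=(P-1)/e>L$ and
$$P\equiv1\pmod{4e}\ \text{ if $q$ is even},\qquad P\equiv e+1\pmod{2e}\ \text{ if $q$ is odd}.$$
Let $g$ be a primitive root modulo $P$. Put $\theta=g^e$, which has order $f$, and define $\operatorname{ind}(g^i)=i\bmod e$. If $q$ is even, then $4\mid f$, so $-\theta$ has order $f$ and $\operatorname{ind}(-1)=0$. If $q$ is odd, then $f$ is odd, so $-\theta$ has order $2f$ and $\operatorname{ind}(-1)=e/2$.

We next choose $\gamma(a,b)\in\mathbb Z_e$ for $a\ne b$ such that $\gamma(b,a)=\gamma(a,b)+\operatorname{ind}(-1)$ and such that $a\mapsto\gamma(a,b)$ is injective for each $b$. For even $q$, take a proper edge colouring of the complete graph $K_q$ with $q-1$ colours. For odd $q$, read the symbols modulo $q$ and put
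$$\gamma(b+i,b)=i,\qquad\gamma(b-i,b)=i+e/2\qquad(1\le i\le e/2).$$
Fact 3 gives a map $\phi$ with $\operatorname{ind}(\phi(a)-\phi(b))=\gamma(a,b)$ for $a>b$, and hence for all $a\ne b$. Colour $x$ by
$$\sum_{i=1}^n\theta^i\phi(x_i)\in\mathbb F_P.$$

An $m$-flip starting at position $i$ changes the colour by
$$\pm(\phi(a)-\phi(b))\,\theta^i\,\frac{1-(-\theta)^m}{1+\theta},$$
which is nonzero for $1\le m\le L$. A slide preserves the colour only if
$$\phi(a)-\phi(b)=\theta^p(\phi(a')-\phi(b)).$$
Applying $\operatorname{ind}$ gives $\gamma(a,b)=\gamma(a',b)$, so $a=a'$ and $\theta^p=1$. This is impossible for $1\le p\le L$.

2) For each row we choose a set $G\subseteq\Sigma_q^m$ and a number $h$, with $h/|G|=(1+o(1))\lambda$, such that an $F$-free set has at most $h$ members in any set $\{uwv:w\in G\}$. For rows 2 and 3, take $G=\{01,10\}$ and $G=\Sigma_q$, respectively, with $h=1$. For rows 4 and 5, let $m=\lfloor\ell-\sqrt\ell\rfloor$.

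For row 4, take $G=\{g_0,\dots,g_m\}$ as in [6], where $g_i$ is $A_m(01)$ with its first $i$ symbols complemented. Then $g_i$ and $g_j$ are related by a $|j-i|$-flip, so the indices of an $F$-free subset have all their differences in $E$. If $E=\emptyset$, there is at most one index. Three indices require two members of $E$, possibly equal, whose sum is in $E$. This happens only for $1+3=4$ in $E=\{1,3,4\}$. Four indices would then have gaps $1,3,1$ or $3,1,3$, whose sums are not in $E$. So we can take $h=\kappa$.

For row 5, let $G$ consist of the $(q-1)m$ sequences with exactly one nonzero symbol. Any two are related by a $1$-flip, a $2$-flip or a slide, so $h=1$.

Now place $\lfloor(n-2K)/m\rfloor$ disjoint blocks of length $m$ in $[K+1,n-K]$. The fraction of sequences with no block in $G$ is at most
$$(1-q^{-m})^{\lfloor(n-2K)/m\rfloor}\le\exp\big(-q^{\sqrt\ell}/(2\ell)\big)=o(1/\ell).$$
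Partition all other sequences into cells of size $|G|$ by letting the first block that lies in $G$ range over $G$. Within a cell, the number of runs varies by at most $m+1$. The cells that meet $X$ therefore contain at most $|X|+O(mq^n/\sqrt n)$ sequences in total. Each cell contains at most $h$ members of our set, and the bound follows. ∎

## IV. Proofs of the theorems

### A. Proof of Theorem 2

*Parts 1 and 2.* Put $c_q=c_0+1$ and let $N\ge V+c_q$. Let $X_0,\dots,X_3$ be the sets of sequences that define $\pi_0,\dots,\pi_3$, and let $X_4=\{x:N\le2r(x)\}$. For $n\ge q$ we have $V+qr\le2V+2r$, so these five sets partition $\Sigma_q^n$.

Discard every sequence whose number of runs is within $c_0+2$ of one of the boundaries
$$N/2-V,\qquad(N-V)/q,\qquad(N-V)/2,\qquad N/2.$$
Also discard the sequences that are not regular. This removes $o(q^n/\ell)$ sequences. Let $X_i'$ be what remains of $X_i$.

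Pairs of type $(1,0)$ or $(0,0)$ are never confusable, because $N>V+c_0$. In every other pair, the numbers of runs differ by at most $4$. Hence no confusable pair meets two different sets $X_i'$, and the five sets can be treated separately. By Lemma 2, within $X_i'$:

- a $2$-flip is confusable exactly when $i\ge1$;
- a $1$-flip is confusable exactly when $i\ge2$;
- a slide is confusable exactly when $i\ge3$;
- a pair of type $(0,2)$ is confusable exactly when $i=4$.

A code in $X_4'$ thus has Hamming distance at least $3$, and so has $O(q^n/n)$ members.

If $N\ge2V+9$, no $m$-flip with $m\geq3$ is confusable, by Lemma 3. Apply rows 1, 2, 3 and 5 of Lemma 6 to $X_0',X_1',X_2'$ and $X_3'$, using the sets $X_i$ for the upper bounds. Row 3 is needed only for $q\geq3$, since $X_2$ is empty for $q=2$. This proves part 1.

If $N\le2V+8$, the members of $X_0$ have at most three runs, so $X_0$ is negligible. Let $E'$ be $\emptyset$, $\{3\}$ or $\{3,4\}$ in the three ranges of $N$ listed in part 2. By Lemma 3, an $m$-flip with $m\ge3$ is not confusable if $m\in E'$. If $m\notin E'$, it is confusable whenever the pair is interior. Apply Lemma 6 with row 4 and $E=E'\cup\{1\}$ in $X_1'$, with row 4 and $E=E'$ in $X_2'$, and with row 5 in $X_3'$. This proves part 2.

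*Part 3, upper bounds.* Part 2 gives $M(n,V+5)\le M(n,2V)=O(q^n/\ell)$.

Now consider the regular members of a code for $V+4$ reads. Suppose two of them satisfy $x_{\setminus j}=y_{\setminus j'}$ with $j,j'\in[K+1,n-K]$. By (1) they form an interior pair. Then $|B(x,y)|\ge V+4$, by Lemma 3 if $d\ge3$ and by Lemma 2 if $d\le2$, which is a contradiction. So the sets $\{x_{\setminus j}:K<j\le n-K\}$ are pairwise disjoint. Each has at least $r(x)-2K=\Theta(n)$ members, and hence $M(n,V+4)=O(q^n/n)$.

*Part 3, lower bounds.* Let $X$ be the set of limited sequences with $2r(x)+c_0<V+4$. Then $|X|\ge(\frac12-o(1))q^n$. By Lemmas 1 and 2, pairs in $X$ with $\delta=0$ have $|B(x,y)|<V+4$. Fact 2 with $J=n$ therefore gives a code in $X$ for $V+4$ reads, of size at least a constant times $q^n/n$.

For $V+5$ reads, use Fact 2 with $J=8L$ and take the largest class in $X$. Its size is at least a constant times $q^n/\ell$. We must check the pairs in this class with $\delta\ge1$, and we may assume $x_{\setminus i_1}=y_{\setminus i_d}$. Then $i_d-i_1>8L$, and
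$$y_i=x_{i+1}\qquad(i_1\le i<i_d).\tag{4}$$
By (4), the elements of $I$ in $[i_1,i_d-1]$ are exactly the breaks of $x$ there. Since $x$ is limited, consecutive elements of $I$ are at most $L$ apart. In particular $d\ge9$.

Suppose $d_H(y_{\setminus j},x_{\setminus j'})\le2$ for some $j\le j'$. By (1), the interval $[j,j']$ misses at most two elements of $I$, so it contains $[i_1+2L,i_d-2L]$. Also by (1), $y_{i+1}=x_i$ for all but two $i\in[j,j'-1]$. Together with (4), this gives $x_i=x_{i+2}$ for all but two of $4L$ consecutive values of $i$. The equality then holds for $L$ consecutive values, which is impossible for a limited sequence.

Hence $\Omega(y,x)=\emptyset$, and Lemma 3 gives $|B(x,y)|\le V+4$. ∎

### B. Proof of Theorem 1

*Part 1.* Let $q\ge3$. At $N=2V+9$, the central limit theorem gives $\pi_1\to\frac12$ and $\pi_2\to\frac12$. By Theorem 2,
$$M(n,2V+9)=\Big(\frac14+\frac1{2q}+o(1)\Big)q^n>q^{n-1},\qquad M(n,2V+8)=o(q^n).$$
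So $N_q(n)=2V+9$ for large $n$.

For $q\ge4$, take the systematic code of Fact 1. By Lemmas 1–3, its pairwise intersections have size at most $\max\{2V+8,\,V+2n+c_0\}$. This equals $2V+8$ for large $n$, because $V\ge3n-2$.

*Part 2.* Let $q=2$, so that $V=n$, and put $\rho=\lfloor n/4\rfloor$. Let $T_m(i)$ count the binary sequences of length $m$ with at most $i$ runs. Exactly $2\binom{m-1}{i-1}$ sequences have $i$ runs, and this number is unchanged under $i\mapsto m+1-i$.

For the upper bound, take all sequences with at most $\rho$ runs. Among the sequences with $\rho<r(x)\le n-\rho$, add the larger of the two classes given by the parity of the number of inversions. The code has size at least
$$T_n(\rho)+\tfrac12\big(2^n-2T_n(\rho)\big)=2^{n-1}.$$
A $2$-flip between codewords involves a sequence with at most $\rho$ runs, so its intersection has size at most $2n+2\rho+c_0$. Any other pair has intersection at most $\max\{2n,\,n+2(n-\rho)\}+c_0$. Both bounds are $5n/2+O(1)$.

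For the lower bound, let $\mathscr C$ be a code for $N\le5n/2-c_0-8$ reads. By Lemma 2, a $2$-flip is confusable if one of its sequences has at least $n/4-4$ runs. A $1$-flip is confusable if one of its sequences has at least $3n/4-4$ runs.

Split the positions into consecutive blocks of length two. Match each sequence with the one obtained by reversing its first block equal to $01$ or $10$. This gives at most $2^{n-1}$ disjoint pairs and leaves at most $2^{\lceil n/2\rceil}$ sequences unmatched. At most $T_n(\rho-4)$ of the pairs contain two codewords.

For each $v\in\Sigma_2^{n-4}$ with $r(v)\ge3n/4-4$, consider the six sequences
$$uu'v,\qquad u\in\{01,10\},\quad u'\in\{00,01,10\}.$$
They form three matched pairs. For each fixed $u$, the three sequences are pairwise confusable, so these three pairs contain at most two codewords. By symmetry of the run counts, there are $T_{n-4}(\rho+1)$ such $v$. Therefore
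$$|\mathscr C|\le2^{n-1}+2^{\lceil n/2\rceil}+T_n(\rho-4)-T_{n-4}(\rho+1).$$

Put $T=T_{n-4}(\rho-4)$. Dropping the first four symbols shows that $T_n(\rho-4)\le16T$. For large $n$ we have $\binom{n-5}{i}\ge2\binom{n-5}{i-1}$ whenever $1\le i\le\rho$. Hence $T_{n-4}(i+1)\ge2T_{n-4}(i)$ for $i\le\rho$, and so $T_{n-4}(\rho+1)\ge32T$. Finally, $T=2^{(H(1/4)+o(1))n}$, where the binary entropy $H(1/4)$ exceeds $0.8$. Thus, for large $n$,
$$|\mathscr C|\le2^{n-1}+2^{\lceil n/2\rceil}-16T<2^{n-1}.$$
This proves $N_2(n)>5n/2-c_0-8$. ∎

**Example 2.** Identify $\Sigma_4$ with $\mathbb F_4$ and let $\omega$ generate $\mathbb F_4^*$. The single check $\sum_i\omega^ix_i=0$ excludes all $1$-flips and $2$-flips. For large $n$, this code therefore attains the optimal number $6n+5$ of reads.

### C. Proof of Theorem 3

Only $o(q^n/n)$ sequences are not regular, so we may restrict attention to regular sequences and use Lemma 5.

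If $c<t$, the codewords have disjoint single-deletion balls. If $c<2s/q$, they have disjoint single-substitution balls. In either case each ball has $\Theta(n)$ members, so the code has size $O(q^n/n)$.

Now let $c>w_5$. Pairs of type $(1,0)$, $(0,2)$ and $(0,0)$ are not confusable. By Lemmas 1 and 5, the ratio $|B_{t,s}(x,y)|/U$ tends to $w_1$ for $1$-flips, to $w_2$ for $2$-flips, to $w_3$ for longer flips, and to $w_4$ for slides. For large $n$, a set of regular sequences thus has no confusable pair exactly when it avoids the moves whose limit exceeds $c$.

We have $w_3<w_2$, $w_4<w_2$ and $w_4\le w_1$, and the last inequality is strict only for $q\ge3$. The six ranges in the theorem therefore correspond, in order, to row 1, row 2, row 3, row 4 with $E=\{1\}$, row 4 with $E=\emptyset$, and row 5 of Table 1. Lemma 6 completes the proof. ∎

## V. Conclusions and future work

For long codes with one redundant symbol on the single-deletion single-substitution channel, the coefficient $2q$ of $n$ in the number of reads of [8] can be lowered to $2(q-1)$ when $q\ge3$ and to $5/2$ when $q=2$, and no further. The optimal redundancy is bounded at $2V+9$ reads. It is $\log_2\log_2n+O(1)$ bits from $2V+8$ down to $V+5$ reads, and $\log_2n+O(1)$ bits at $V+4$ reads.

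Our results are asymptotic, and we have not estimated the lengths at which they take effect. Apart from the check-digit codes, the constructions select a largest colour class and come without efficient encoders. The additive constant in $N_2(n)$ is not determined, nor is the leading constant of $M(n,N)$ for $V+4\le N<V+c_q$. For general $t$ and $s$, it remains open to describe the code size at the transition points of Theorem 3, and to locate the threshold for bounded redundancy to a single read.
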